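\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Sharp tail comparisons using higher moments information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Abstract}:
We bound the tail of a sum of $n$ independent random variables on $[0,b]$ whose first $p\ge2$ moments are known. The bound is the tail of one explicit sum with the same moments, evaluated at a shifted threshold, with no multiplicative constant. Hence no inequality based on these moments can improve on it by more than the shift. For even $p$ a shift of $b$ suffices at every threshold, and this constant is best possible. For odd $p$ a shift of $3b$ suffices above the mean. If the moments are those of densities bounded away from zero and infinity, then a shift of order $b\,(1/(p\sqrt n)+1/p^2)$ suffices, and this order is exact. In contrast, at a fixed confidence level Light's generalized Hoeffding inequality misses the best threshold by an amount of order $\sqrt n$, whatever the value of $p$.

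\section{Introduction}

Hoeffding's (1963) inequality controls the tail of a sum of independent bounded random variables through their ranges and means, and Bennett's (1962) inequality brings in the variances. Light (2020, Theorem 2) showed how to use any number of moments. Let $X_1,\ldots,X_n$ be independent, with $X_i$ on $[0,b_i]$ and $\E(X_i^k)=\mu_i^k>0$, and let $S_n=\sum_i X_i$. His theorem states that for $t>0$
\begin{equation}\label{light}
\PP(S_n-\E S_n\ge t)\le\exp\left(-\frac{2t^2}{\sum_{i=1}^n b_i^2\,C_p(4tb_i/D_n,b_i,\mu_i^1,\ldots,\mu_i^p)}\right),
\end{equation}
where $D_n=\sum_i(\mu_i^2/\mu_i^1)^2$ and $C_p$ is an explicit function with values between $(\mu_i^2/(b_i\mu_i^1))^2$ and $1$. Batzaya et al.\ (2026) extend (\ref{light}) to partly dependent summands.

Several refinements of exponential bounds are known. The best Chernoff bound given $p$ moments comes from the Markov--Krein theorem (Karlin and Studden, 1966; Cohen et al., 1999; Pandit and Meyn, 2006). It is the Chernoff bound of a sum $S_n^*$ of independent discrete variables whose laws are Gauss-type quadrature rules. Bentkus (2004) bounds the tail, given two moments, by $e^2/2$ times an interpolated binomial tail. Bentkus and Ju\v{s}kevi\v{c}ius (2008) and Pinelis (2014) give bounds of this type that use third or fourth moments. All of these lose at least a constant factor in probability, which at a fixed confidence level costs a multiple of the standard deviation in the threshold. The estimates of Talagrand (1995) and Fan et al.\ (2012) are finer. Their error corresponds to a shift of order $b=\max_i b_i$, for deviations up to a constant times $\Var(S_n)/b$, and it does not decrease when more moments are known.

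In this paper we show that the tail of $S_n^*$ itself is an upper bound:
\begin{equation}\label{main}
\PP(S_n\ge x+a)\le\PP(S_n^*\ge x).
\end{equation}
Because $S_n^*$ satisfies the hypotheses, every valid bound at $x$ is at least $\PP(S_n^*\ge x)$. So the shift $a$ is the only loss in (\ref{main}), and we determine how small it can be. For even $p$ one can take $a=b$ for all $n$ and $x$, and no smaller multiple of $b$ works. For odd $p\ge3$ one can take $a=3b$ above the mean (Theorem \ref{thm:general}). When the moments are those of densities bounded away from zero and infinity, the smallest valid shift has the exact order
$$
b\left(\frac1{p\sqrt n}+\frac1{p^2}\right)
$$
(Theorem \ref{thm:regular}). In this case the loss tends to zero as more moments are used, uniformly in $n$ and in the threshold, all the way to the end of the support.

The sharp constant for even $p$ comes from a maximum principle over exponential tilts of the summands. The rate in $p$ and $n$ comes from combining tilting with polynomial approximation and Fourier analysis.

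\section{Main results}

Section \ref{sec:tilt} introduces the extremal variables and a comparison theorem for sums. Section \ref{sec:general} treats arbitrary moments and Section \ref{sec:regular} treats regular moments. All proofs are in Section \ref{sec:proofs}.

Fix an integer $p\ge2$ and variables $X_1,\ldots,X_n$ as in the introduction. Put $b=\max_i b_i$ and $\mu=\E S_n$. A random variable on $[0,b_i]$ is \emph{admissible} (for the index $i$) if its first $p$ moments are $\mu_i^1,\ldots,\mu_i^p$. An \emph{admissible sum} is a sum of $n$ independent admissible variables, one for each index.

For a bounded random variable $X$ let
$$
\Lambda_X(s)=\log\E e^{sX},\qquad m_X(s)=\Lambda_X'(s)=\frac{\E Xe^{sX}}{\E e^{sX}}.
$$
To \emph{tilt} $X$ by $s$ is to multiply its law by $e^{sy-\Lambda_X(s)}$. We write $\PP_s$, $\E_s$ and $\Var_s$ for the tilted law. Its mean is $m_X(s)$, its variance is $\Lambda_X''(s)$, and its third central moment is $\Lambda_X'''(s)$. As $s\to\pm\infty$ it converges weakly to the point mass at the corresponding end of the support. Tilting a sum of independent variables is the same as tilting each summand.

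\subsection{Upper bounds on the tilted mean}\label{sec:tilt}

We use the following classical fact (Karlin and Studden, 1966, Chapters II and IV). For every $X$ on $[0,b]$ there is a variable $X^*$ on $[0,b]$ with the same first $p$ moments that takes at most $\lfloor p/2\rfloor$ values in $[0,b)$ if $p$ is even, and at most $\lfloor p/2\rfloor$ values in $(0,b)$ if $p$ is odd. Its law depends only on these moments. It is their upper principal representation, that is, the Gauss--Radau rule for even $p$ and the Gauss--Lobatto rule for odd $p$. If the moments determine the law of $X$, then $X^*$ has that law. We let $S_n^*=\sum_i X_i^*$, where the $X_i^*$ are independent and $X_i^*$ is formed on $[0,b_i]$.

\begin{lemma}\label{lem:mean}
Let $X$ be a random variable on $[0,b]$. Then $m_X(s)\le m_{X^*}(s)$ for all $s\ge0$. If $p$ is even, this holds for all real $s$.
\end{lemma}

Integrating gives the Markov--Krein bound $\Lambda_X(s)\le\Lambda_{X^*}(s)$ for $s\ge0$, and the proof is a variant of the classical one. In actuarial mathematics $m_X(s)$ is called the Esscher premium, and its ordering properties were studied by van Heerwaarden et al.\ (1989). The new point is that an ordering of tilted means orders the tails of sums, at a cost that does not grow with $n$.

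\begin{theorem}\label{thm:compare}
Let $X_1,\ldots,X_n$ and $Z_1,\ldots,Z_n$ be two families of independent random variables on $[0,b]$. Suppose that $m_{X_i}(s)\le m_{Z_i}(s)$ for all $i$ and all real $s$. Then for all real $x$
$$
\PP\Big(\sum_{i=1}^nX_i\ge x+b\Big)\le\PP\Big(\sum_{i=1}^nZ_i\ge x\Big).
$$
\end{theorem}

\textbf{The approach.} We tilt the $i$th summand of each sum by its own parameter $s_i$. The two tail probabilities then satisfy opposite second order differential inequalities in $(s_1,\ldots,s_n)$, so their difference cannot have a positive maximum. Comparing two tails through their derivatives in a single parameter is an old idea. Alfers and Dinges (1984) and Zubkov and Serov (2013) use it for the beta and binomial laws.

\subsection{Concentration inequalities: arbitrary moments}\label{sec:general}

The next theorem needs no hypotheses beyond those of (\ref{light}).

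\begin{theorem}\label{thm:general}
Let $S_n$ be an admissible sum.

(i) If $p$ is even, then $\PP(S_n\ge x+b)\le\PP(S_n^*\ge x)$ for all real $x$.

(ii) For every even $p$, every $n$ and every $\gamma<1$, part (i) is false with $\gamma b$ in place of $b$, even for identically distributed summands.

(iii) If $p\ge3$ is odd, then $\PP(S_n\ge x+3b)\le\PP(S_n^*\ge x)$ for all $x\ge\mu$.
\end{theorem}

For $0<\alpha<1$ let $q(\alpha)$ be the least $x$ such that $\PP(S>x)\le\alpha$ for every admissible sum $S$. This is the best threshold that the moments can certify. Let $q^*(\alpha)$ be the least $x$ such that $\PP(S_n^*>x)\le\alpha$.

\begin{corollary}\label{cor}
Let $a=b$ for even $p$ and $a=3b$ for odd $p$.

(i) We have $q^*(\alpha)\le q(\alpha)\le q^*(\alpha)+a$, provided for odd $p$ that $q^*(\alpha)\ge\mu$.

(ii) For all $t>0$,
$$
\PP(S_n-\mu\ge t)\le\min\Big\{\PP(S_n^*-\mu\ge t-a),\ \inf_{s\ge0}\E e^{s(S_n^*-\mu-t)}\Big\},
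$$
where the first term is omitted if $p$ is odd and $t<a$. The right-hand side never exceeds the right-hand side of (\ref{light}).
\end{corollary}

To see the size of the gain, note that $(\mu_i^2/\mu_i^1)^2\ge4\Var(X_i)$. So for every $p$, inequality (\ref{light}) needs at least $\sqrt{2\log(1/\alpha)}$ standard deviations to reach the level $\alpha$. Suppose that the summands share their moments and have positive variance, and fix $\alpha<1/2$. By the central limit theorem, $q^*(\alpha)-\mu$ is asymptotic to $z_\alpha$ standard deviations, where $z_\alpha<\sqrt{2\log(1/\alpha)}$ is the upper normal quantile. Thus (\ref{light}) exceeds $q(\alpha)$ by an amount of order $\sqrt n$, while Corollary \ref{cor} exceeds it by at most $a$.

\textbf{A simple special case.} If the summands share their range and moments, then $\PP(S_n^*\ge x)$ is a multinomial probability with at most $\lceil p/2\rceil+1$ cells. For $p=2$ it is a binomial tail.

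\begin{example}
(Uniform moments.) Suppose that each $X_i$ lies in $[0,1]$ and has the first $p$ moments of the uniform law. For $p=4$, the variable $X_i^*$ takes the values $(4\mp\sqrt6)/10$ and $1$ with probabilities $(16\mp\sqrt6)/36$ and $1/9$. For $p=2$, it takes the values $1/3$ and $1$ with probabilities $3/4$ and $1/4$, so
$$
\PP(S_n-n/2\ge t+1)\le\PP\big(\mathrm{Bin}(n,1/4)\ge n/4+3t/2\big).
$$
With $p=2$ and $n=1200$ this places $q(0.05)-\mu$ between $16.6$ and $17.7$. Bentkus' inequality gives about $23$. Inequality (\ref{light}) gives more than $28.2$ for every $p$.
\end{example}

\subsection{Concentration inequalities: regular moments}\label{sec:regular}

The laws behind Theorem \ref{thm:general}(ii) are concentrated near the two ends of the interval. For moments of laws that are spread over the interval, a much smaller shift suffices.

Let $K\ge1$. We call the moments \emph{$K$-regular} if $b_i=b$ for all $i$ and, for each $i$, some admissible variable $Y_i$ has a density between $1/(Kb)$ and $K/b$ on $[0,b]$. This is a condition on the moments alone. The $X_i$ may be discrete and need not be identically distributed. The uniform moments are $1$-regular for every $p$. Put
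$$
\varepsilon_{n,p}=\frac1{p\sqrt n}+\frac1{p^2}.
$$

\begin{theorem}\label{thm:regular}
For every $K\ge1$ there are positive constants $C_K$, $c_K$ and $p_K$ such that the following holds for all $n\ge1$, all $p\ge2$ and all $K$-regular moments.

(i) Every admissible sum $S_n$ satisfies
$$
\PP(S_n\ge x+C_K\,b\,\varepsilon_{n,p})\le\PP(S_n^*\ge x)
$$
for all $x\ge\mu$, and for all real $x$ if $p$ is even. Hence Corollary \ref{cor} holds with $a=C_Kb\,\varepsilon_{n,p}$.

(ii) If $p\ge p_K$, then there are an admissible sum $S_n$ and an $x\ge\mu$ with
$$
\PP(S_n\ge x+c_K\,b\,\varepsilon_{n,p})>\PP(S_n^*\ge x).
$$
\end{theorem}

\textbf{The approach.} Let $b=1$. Near a point $y$, the moments determine a law up to the resolution
$$
\Delta(y)=\frac{\sqrt{y(1-y)}}p+\frac1{p^2}.
$$
This is an estimate of Chebyshev--Markov--Stieltjes type (see Freud, 1971). Applied to each summand separately, it gives a shift of order $n/p$. The true size of the shift is decided by lattice effects. An admissible law can live on a lattice of span $h$, except where $\Delta$ is of order $h$ or less. The exceptional region has mass of order $(hp)^2$, and it disappears when $h$ is a small multiple of $1/p^2$. So all $n$ summands can stay on the lattice when $h$ is a small multiple of $\varepsilon_{n,p}$, which leads to part (ii).

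For part (i) we tilt both sums to the threshold, as in Bahadur and Ranga Rao (1960), and compare their characteristic functions up to frequencies of order $1/\varepsilon_{n,p}$. The highest frequencies are handled by a level set argument in the spirit of Hal\'asz (1977).

\section{Conclusions}

For every $p\ge2$, the worst upper tail compatible with $p$ moments is the tail of the explicit sum $S_n^*$, up to a shift of the threshold. We found the best universal shift for even $p$ and the exact order of the best shift for regular moments. We have not computed the constant $C_K$, and we do not claim that the constant $3$ for odd $p$ is optimal. We also do not know whether, without regularity, the shift is bounded by a multiple of the longest subinterval of $[0,b_i]$ that contains no atom of $X_i^*$, maximized over $i$.

\section{Proofs}\label{sec:proofs}

By scaling we take $b=1$ throughout.

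\subsection{Proofs of the results in Section \ref{sec:tilt}}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
Let $k=\lfloor p/2\rfloor$. There are $z_1,\ldots,z_k\in[0,1]$ such that $\omega(X^*)=0$ almost surely, where
$$
\omega(y)=(y-1)\prod_{j=1}^k(y-z_j)^2\quad(p\text{ even}),\qquad
\omega(y)=y(y-1)\prod_{j=1}^k(y-z_j)^2\quad(p\text{ odd}).
$$
Note that $\omega\le0$ on $[0,1]$. List its zeros with multiplicity as $y_0,\ldots,y_p$. Let $P_j$ be the Hermite interpolant of $e^{sy}$, of degree at most $p-1$, at the points $y_l$ with $l\ne j$. By the remainder formula, for each $y\in[0,1]$ there is a $\zeta\in[0,1]$ with
$$
(y-y_j)e^{sy}=(y-y_j)P_j(y)+\frac{s^pe^{s\zeta}}{p!}\,\omega(y).
$$
In both cases of the lemma $s^p\ge0$. Therefore
$$
\E(X-y_j)e^{sX}\le\E(X-y_j)P_j(X)=\E(X^*-y_j)P_j(X^*)=\E(X^*-y_j)e^{sX^*}.
$$
The two outer expressions are affine in $y_j$. So the inequality between them persists when $y_j$ is replaced by $m_{X^*}(s)$, which is a convex combination of $y_0,\ldots,y_p$. The right-hand side is then zero, which proves the lemma.
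\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
Let $S=\sum_iX_i$ and $T=\sum_iZ_i$. For $\mathbf s\in\mathbb R^n$, tilt $X_i$ and $Z_i$ by $s_i$ and write $\PP_{\mathbf s}$ for the resulting product laws. Put $M_X=\sum_im_{X_i}(s_i)$ and $M_Z=\sum_im_{Z_i}(s_i)$. Let $\partial_i=\partial/\partial s_i$ and $D=\sum_i\partial_i$.

\textbf{Step 1.} Let $B$ be $[x,\infty)$ or $(x,\infty)$, and let $G(\mathbf s)=\PP_{\mathbf s}(S\in B)$. Then $\partial_iG\ge0$ and
\begin{equation}\label{pde}
\big(x-M_X-m_{X_i}(s_i)\big)\partial_iG\le D\partial_iG\le\big(x+1-M_X-m_{X_i}(s_i)\big)\partial_iG.
\end{equation}

\textbf{Proof of Step 1.} Let $X_i'$ be an independent copy of $X_i$, also tilted by $s_i$ under $\PP_{\mathbf s}$. Let $S'=S-X_i+X_i'$ and $E=\{S\in B,\ S'\notin B\}$. By the symmetry between $X_i$ and $X_i'$,
$$
\partial_iG=\Cov_{\mathbf s}(X_i,1_{\{S\in B\}})=\E_{\mathbf s}\big[(X_i-X_i')1_E\big].
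$$
On $E$ we have $X_i>X_i'$, so $\partial_iG\ge0$. Applying $D$ to the joint density of the $n+1$ tilted variables gives
$$
D\partial_iG=\E_{\mathbf s}\big[(X_i-X_i')1_E\,\big(S+X_i'-M_X-m_{X_i}(s_i)\big)\big].
$$
On $E$ we have $x\le S+X_i'=S'+X_i\le x+1$. This proves (\ref{pde}).

\textbf{Step 2.} If $x>y+1$, then $\PP(S\ge x)\le\PP(T>y)$.

\textbf{Proof of Step 2.} Let $G(\mathbf s)=\PP_{\mathbf s}(S\ge x)$ and $H(\mathbf s)=\PP_{\mathbf s}(T>y)$. The tilted laws extend weakly continuously to $\mathbf s\in[-\infty,\infty]^n$. By the portmanteau theorem $G-H$ is upper semicontinuous there, so it attains its maximum. Suppose that the maximum is positive.

If a coordinate $s_i$ of the maximizer is infinite, replace $X_i$ and $Z_i$ by the limits of their tilted means. These constants still satisfy the hypothesis. The new function $G-H$ does not depend on $s_i$ and equals the old one restricted to a face containing the maximizer. So we may assume that the maximum is attained at a point of $\mathbb R^n$.

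At that point $\partial_iG=\partial_iH=:g_i\ge0$ and $D^2G\le D^2H$. Step 1, applied to both sums, gives
$$
0\ge D^2G-D^2H\ge\sum_i\big(x-y-1+M_Z-M_X+m_{Z_i}(s_i)-m_{X_i}(s_i)\big)g_i\ge(x-y-1)\sum_ig_i.
$$
Hence $\Cov_{\mathbf s}(S,1_{\{S\ge x\}})=\Cov_{\mathbf s}(T,1_{\{T>y\}})=\sum_ig_i=0$. Such a covariance vanishes only when the event has probability $0$ or $1$. Since $G>H$, we get $G=1$ and $H=0$. Then $M_X\ge x>y\ge M_Z$, which contradicts the hypothesis. Thus $G(\mathbf 0)\le H(\mathbf 0)$.

Finally, Step 2 gives $\PP(S\ge x+1)\le\PP(T>y)$ for all $y<x$. Let $y\uparrow x$.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:general}}

\begin{proof}[Proof of Theorem \ref{thm:general}]
(i) Combine Lemma \ref{lem:mean}, applied on each $[0,b_i]$, with Theorem \ref{thm:compare}.

(ii) Let $0<\eta<1/2$. Choose $0=y_0<\cdots<y_{p-1}\le\eta$, and put $y_p=1-\eta$ and $y_{p+1}=1$. The divided difference weights $w_j=1/\prod_{l\ne j}(y_j-y_l)$ satisfy $\sum_jw_jy_j^k=0$ for $0\le k\le p$. They are negative for even $j$ and positive for odd $j$. Let $X$ have masses proportional to $|w_j|$ at the $y_j$ with $j$ even. Then $X^*$ has masses proportional to $w_j$ at the $y_j$ with $j$ odd, with the same normalizing constant. Since $|w_p|>w_{p+1}$, independent copies satisfy
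$$
\PP(S_n\ge n-n\eta)=\PP(X=1-\eta)^n>\PP(X^*=1)^n=\PP(S_n^*\ge n-1+2\eta).
$$
So every valid shift exceeds $1-(n+2)\eta$. Let $\eta\to0$.

(iii) For a sum $S$ of independent variables on $[0,1]$ define
$$
A_S(y)=\int_{-\infty}^0e^{uy-\Lambda_S(u)}\,du,\qquad B_S(y)=\int_0^\infty e^{uy-\Lambda_S(u)}\,du.
$$
Suppose that $0<\PP(S\ge y)<1$. Then $G(u)=\PP_u(S\ge y)$ increases from $0$ to $1$. Sum (\ref{pde}) over $i$ at $\mathbf s=(u,\ldots,u)$ and use $0\le m_{X_i}\le1$. This shows that $G'(u)e^{\Lambda_S(u)-u(y-1)}$ is nondecreasing and $G'(u)e^{\Lambda_S(u)-u(y+1)}$ is nonincreasing. Comparing with the values at $u=0$ and integrating $G'$ over the two half-lines, we obtain
\begin{equation}\label{odds}
\frac{A_S(y+1)}{B_S(y+1)}\le\frac{\PP(S\ge y)}{\PP(S<y)}\le\frac{A_S(y-1)}{B_S(y-1)}.
\end{equation}

Now let $x\ge\mu$. We may assume $\PP(S_n\ge x+3)>0$ and $\PP(S_n^*\ge x)<1$. By Lemma \ref{lem:mean} with $s\to\infty$, the support of $S_n^*$ reaches at least as high as that of $S_n$. So (\ref{odds}) applies to $S_n$ at $x+3$ and to $S_n^*$ at $x$. Lemma \ref{lem:mean} also gives $B_{S_n^*}(x+1)\le B_{S_n}(x+2)<\infty$. It remains to prove $A_{S_n}(x+2)\le A_{S_n^*}(x+1)$.

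Both sums have mean $\mu$ and the same variance $v$, and both satisfy $|\Lambda'''|\le\Lambda''$. Hence for both of them
$$
v(e^{-u}-1+u)\le\Lambda(-u)+u\mu\le v(e^u-1-u)\qquad(u\ge0).
$$
Put $t=x+1-\mu>0$ and substitute $w=1-e^{-u}$. Then $u=-\log(1-w)\ge e^w-1\ge w$, and so
$$
A_{S_n}(x+2)\le\int_0^\infty e^{-tu-v(u-w)}e^{-u}\,du\le\int_0^1e^{-tw-v(e^w-1-w)}\,dw\le A_{S_n^*}(x+1).
$$
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The lower bound in (i) holds because $S_n^*$ is admissible. For the upper bound let $x\downarrow q^*(\alpha)$ in Theorem \ref{thm:general}. The inequality in (ii) follows from Theorem \ref{thm:general}, Lemma \ref{lem:mean} and the Chernoff bound.

For the last claim, apply (\ref{light}) to $N$ independent copies of $(X_1^*,\ldots,X_n^*)$ at the deviation $Nt$. The arguments of $C_p$ do not change, so the bound is raised to the power $N$. By Cram\'er's theorem, the $N$th root of the probability tends to $\inf_{s\ge0}\E e^{s(S_n^*-\mu-t)}$.
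\end{proof}

\subsection{Proofs of the results in Section \ref{sec:regular}}

In this section $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line. Numbered constants also depend only on $K$ and are fixed. We write $\varepsilon=\varepsilon_{n,p}$.

We use the Berry--Esseen theorem and Esseen's concentration inequalities (Petrov, 1975, Chapters III and V). The latter state that if $V$ has characteristic function $\varphi$, $\Omega>0$ and $Q(V)=\sup_t\PP(t\le V\le t+1/\Omega)$, then, with absolute constants,
\begin{equation}\label{esseen}
\frac c\Omega\int_{-\Omega}^\Omega|\varphi|^2\le Q(V)\le\frac C\Omega\int_{-\Omega}^\Omega|\varphi|.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:regular}(i)]

\textbf{Step 1.} Let $X$ and $Z$ be admissible for the same index. For $y\in[0,1]$ and $g\in C^2[0,1]$,
\begin{equation}\label{quad}
|\PP(X\ge y)-\PP(Z\ge y)|\le C\Delta(y),\qquad
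|\E g(X)-\E g(Z)|\le C\int_0^1\Delta^k|g^{(k)}|\quad(k=1,2).
\end{equation}
Moreover, there is a $C_1\ge1$ such that every interval $I\subset[0,1]$ satisfies
\begin{equation}\label{mass}
\PP(X\in I)\le C\big(|I|+\sup_I\Delta\big),\qquad
\PP(X\in I)\ge c|I|\ \text{ if }\ |I|\ge C_1\sup_I\Delta.
\end{equation}
In particular $\PP(X\le t)\le C(t+p^{-2})$ for $t\ge0$. By symmetry, all of this also holds for $1-X$ and $1-Z$.

\textbf{Proof of Step 1.} Write $y=(1+\cos\beta)/2$ with $\beta\in[0,\pi]$. An even trigonometric polynomial in $\beta$ is a polynomial in $y$ of the same degree. Let $J(\beta)$ be proportional to $(\sin(r\beta/2)/\sin(\beta/2))^6$ with $r=\lceil p/3\rceil$, and normalize it to have integral $1$ on $[-\pi,\pi]$. It has degree at most $p-1$. It satisfies $J(\beta)\le Cp(1+p|\beta|)^{-6}$ on $[-\pi,\pi]$, and $J(\beta)\ge cp$ for $|\beta|\le1/p$.

Fix $y_0$ with angle $\beta_0$. The polynomial $J(\beta-\beta_0)+J(\beta+\beta_0)$ has the same expectation under $X$ as under $Y_i$, whose angle has density at most $K\sin\beta$. That expectation is therefore at most $C(\sin\beta_0+1/p)$. So the angle of $X$ lies within $1/p$ of $\beta_0$ with probability at most $C\Delta(y_0)$.

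For $j\ge1$ consider the set where $j-1\le p|\beta-\beta_0|<j$. On it we have $\Delta(y)\le Cj\Delta(y_0)$ and $|y-y_0|\le Cj^2\Delta(y_0)$. By the previous paragraph its probability is at most $Cj\Delta(y_0)$. The periodic convolution $P=J*1_{[-\beta_0,\beta_0]}$ is a polynomial in $y$ of degree at most $p-1$, and $|P(y)-1_{\{y\ge y_0\}}|\le Cj^{-5}$ on this set. Summing over $j$ gives
$$
\E\,|X-y_0|^l\,\big|P(X)-1_{\{X\ge y_0\}}\big|\le C\Delta(y_0)^{l+1}\qquad(l=0,1).
$$
The same holds for $Z$, and $(y-y_0)^lP(y)$ has degree at most $p$. This gives the first bound in (\ref{quad}), and also $|\E(X-y_0)_+-\E(Z-y_0)_+|\le C\Delta(y_0)^2$. Taylor's formula with integral remainder gives the second bound. Taking $Z=Y_i$ in the first bound gives (\ref{mass}).

\textbf{Step 2.} Put $\Omega=\theta/\varepsilon$ and $a=A/\Omega$. It suffices to find $\theta\in(0,1)$, $A$, $n_0$ and $p_0$, depending only on $K$, with the following property. If $n\ge n_0$, $p\ge p_0$, and $S=\sum X_i$ and $T=\sum Z_i$ are admissible sums with $m_{X_i}\le m_{Z_i}$ on $[0,\infty)$, then
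\begin{equation}\label{goal}
\PP(S\ge x+a)\le\PP(T\ge x-a)\qquad\text{for all }x>\mu.
\end{equation}

\textbf{Proof of Step 2.} For $p<p_0$, Theorem \ref{thm:general} gives the shift $3\le3p_0^2\varepsilon$. For $n<n_0$, comparing $X_i$ and $X_i^*$ with $Y_i$ in (\ref{quad}) gives $\PP(X_i\ge y+C/p)\le\PP(X_i^*\ge y)$ for all $y$. So the shift $Cn/p\le Cn_0^{3/2}\varepsilon$ works.

In the remaining case, Lemma \ref{lem:mean} and (\ref{goal}) with $T=S_n^*$ give the shift $2a$ for $x\ge\mu$. If $p$ is even, we can also apply (\ref{goal}) to the families $(1-X_i^*)$ and $(1-X_i)$, in this order. The two applications give $\PP(S_n>w+a)\le\PP(S_n^*\ge w-a)$ for all $w\ne\mu$. So the shift $3a$ works for all $x$. This proves Step 2.

\medskip
We now prove (\ref{goal}). We take $\theta$ small, then $A$ large, then $n_0$ and $p_0$ large. The constants $c$ and $C$ do not depend on these choices. We have
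$$
3\le\Omega\le\theta\min\{p^2,\,p\sqrt n\}.
$$
The support of $T$ reaches at least as high as that of $S$. So we may assume that $x$ is below the top of the support of $T$. Then $m_T(s)=x$ for some $s>0$. Note that $\Lambda_S(s)\le\Lambda_T(s)$.

\textbf{Step 3.} Let $X$ be admissible, $U=1-X$, $0\le u\le4\Omega$ and $L=1+u$. Let $\varphi$ be the characteristic function of $X$ tilted by $u$. Then
\begin{gather}
c/L\le\E e^{-uU}\le C/L,\qquad\E_ue^{LU/2}\le C,\qquad c/L^2\le\Var_uX\le C/L^2,\label{scale}\\
1-|\varphi(\xi)|^2\ge c\min\{\xi^2/L^2,\ 1,\ p^2L/\xi^2\}\qquad(0<|\xi|\le2\Omega),\label{nonlattice}\\
\int_{-\Omega}^\Omega|\varphi|^2\le CL\sqrt n.\label{L2}
\end{gather}

\textbf{Proof of Step 3.} Since $L\le5\theta p^2$, Step 1 gives $\PP(U\le1/L)\ge c/L$ and $\E e^{-LU/2}\le C/L$. Also $e^{-uU+LU/2}\le e^{1-LU/2}$. This proves (\ref{scale}), except for the lower bound on the variance, which follows from (\ref{nonlattice}) as $\xi\to0$.

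For (\ref{nonlattice}) put $c_0=(6C_1)^{-2}$, $t=\min\{1/L,\,c_0p^2/\xi^2\}$ and $d=\frac13\min\{t,1/|\xi|\}$. For small $\theta$ we have $tp^2\ge1/c_0$, and so $\Delta\le2\sqrt t/p\le d/C_1$ on $[0,t]$. By (\ref{mass}) and the first bound in (\ref{scale}), $\PP_u(U\in I)\ge cLd$ for every interval $I\subset[0,t]$ of length $d$.

The interval $[0,t]$ contains at least $t/(6d)$ disjoint intervals of length $3d$. Fix a real $w$. In each of these intervals, one of the two outer thirds is at distance at least $d/2$ from $w+(2\pi/\xi)\mathbb Z$, because $4d<2\pi/|\xi|$. Hence
$$
\E_u[1-\cos\xi(U-w)]\ge cLt\,\xi^2d^2\ge cLt\min\{t^2\xi^2,1\}.
$$
Averaging $w$ over the tilted law of $U$ turns the left-hand side into $1-|\varphi(\xi)|^2$. For small $\theta$ we have $c_0p^2/|\xi|\ge1$, so $t|\xi|<1$ forces $t=1/L$. This gives (\ref{nonlattice}).

Finally, by (\ref{mass}), (\ref{scale}) and $\Omega\le p^2$, the tilted variable has
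$$
Q\le C\sup_{0\le y\le1}Le^{-uy}\Big(\frac1\Omega+\frac{\sqrt y}p\Big)\le C\Big(\frac L\Omega+\frac{\sqrt L}p\Big)\le\frac{CL\sqrt n}\Omega.
$$
Now (\ref{esseen}) gives (\ref{L2}).

\textbf{Step 4.} Inequality (\ref{goal}) holds if $s\ge\Omega$.

\textbf{Proof of Step 4.} Let $\ell=1/\Omega$ and $u\ge\Omega$. Let $X$ be admissible, let $U$ and $U'$ be independent copies of $1-X$, and put $V=U+U'$. By (\ref{mass}), the intervals $[0,\ell]$ and $[2\ell,3\ell]$ each contain $U$ with probability at least $c\ell$. So
$$
\E\big[(U-U')^2e^{-uV}\big]\ge c\ell^4e^{-4u\ell}.
$$
By (\ref{scale}) at the tilt $\Omega$,
$$
\E\big[|U-U'|^3e^{-uV};\,V>4\ell\big]\le e^{4-4u\ell}\,\E\big[V^3e^{-V/\ell}\big]\le C\ell^5e^{-4u\ell}.
$$
On $\{V\le4\ell\}$ we have $|U-U'|\le4\ell$. Therefore
\begin{equation}\label{third}
\E_u|X-m_X(u)|^3\le\E_u|U-U'|^3\le C\ell\,\Var_uX\qquad(u\ge\Omega).
\end{equation}
Let $\sigma_S$ and $\sigma_T$ be the standard deviations of $S$ and $T$ tilted by $s$. At the tilt $\Omega$ the two variances are comparable, by (\ref{scale}). Beyond it, their logarithmic derivatives are at most $C\ell$ in absolute value, by (\ref{third}). Hence $\sigma_T\le Ce^{C\ell s}\sigma_S$.

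By (\ref{third}), the Berry--Esseen errors of the tilted sums are at most $C\ell/\sigma_S$ and $C\ell/\sigma_T$. So under $\PP_s$, the sum $S$ falls in any interval of length $\ell$ with probability at most $C\ell/(\ell+\sigma_S)$. Also, for a large enough $C_2$,
$$
\PP_s(|T-x|\le C_2\ell)\ge c\ell/(\ell+\sigma_T).
$$
Here we use Chebyshev's inequality if $\sigma_T\le C_2\ell/2$, and the Berry--Esseen theorem otherwise. Undoing the tilt and using $s\ell\ge1$, we get
$$
\PP(S\ge x+a)\le\frac{C\ell\,e^{\Lambda_S(s)-s(x+a)}}{\ell+\sigma_S},\qquad
\PP(T\ge x-C_2\ell)\ge\frac{c\ell\,e^{\Lambda_T(s)-s(x+C_2\ell)}}{\ell+\sigma_T}.
$$
The ratio of the first bound to the second is at most $Ce^{-(A-C)s\ell}$. This is at most $1$ when $A\ge C_2$ is large enough, which proves Step 4.

\medskip
From now on $0<s\le\Omega$. Put $L=1+s$ and $\sigma=\sqrt n/L$. By (\ref{scale}), $\sigma_T^2=\Var_sT$ lies between $c\sigma^2$ and $C\sigma^2$.

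\textbf{Step 5.} There are a constant $c_1\in(0,1/8]$ and a tilt $s'$ with $m_S(s')=x$ and
$$
0\le s'-s\le CsL/p^2\le c_1L
$$
such that the following holds. Let $\tilde S$ have the law of $S-x$ under the tilt $s'$, and let $\tilde T$ have the law of $T-x$ under the tilt $s$. For $|\xi|\le c_1L$, their characteristic functions satisfy
\begin{equation}\label{low}
|\log\varphi_T(\xi)-\log\varphi_S(\xi)|\le C\sigma^2\xi^2\,\frac{s+|\xi|}{p^2},\qquad
\Big|\log\varphi_T(\xi)+\frac{\sigma_T^2\xi^2}2\Big|\le\frac{C\sigma^3|\xi|^3}{\sqrt n}.
\end{equation}

\textbf{Proof of Step 5.} Let $X$ be admissible and $U=1-X$. By (\ref{scale}) we can choose $c_1$ so that $|\E_se^{-(z-s)U}-1|\le1/2$ on the complex disc $|z-s|\le4c_1L$. On this disc $\Lambda_X$ is analytic and $|\E e^{-zU}|\ge c/L$. Cauchy's estimate gives $|\Lambda_X'''|\le C/L^3$ on the concentric disc of half the radius.

On the full disc, (\ref{quad}) with $k=2$ gives
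$$
\big|\E e^{-z(1-Z_i)}-\E e^{-z(1-X_i)}\big|\le CL^2\int_0^1e^{-Ly/2}\Big(\frac y{p^2}+\frac1{p^4}\Big)dy\le\frac C{p^2}.
$$
Since $L/p^2\le2\theta$ is small, $\delta_i=\Lambda_{Z_i}-\Lambda_{X_i}$ satisfies $|\delta_i|\le CL/p^2$ there. Hence $|\delta_i^{(k)}|\le CL^{1-k}/p^2$ on the smaller disc, for $k=1,2,3$. The same argument applies with any point of $[0,\Omega]$ as the center. Since $p\ge2$, we have $\delta_i'(0)=\delta_i''(0)=0$. Integrating from $0$ if $s\le1$, and using $L\le2s$ otherwise, we find
$$
0\le\delta_i'(s)\le\frac{Cs}{Lp^2},\qquad|\delta_i''(s)|\le\frac{Cs}{L^2p^2}.
$$
Now $x-m_S(s)=\sum_i\delta_i'(s)$, and $m_S'\ge cn/L^2$ on $[s,s+L]$ by (\ref{scale}). As $s/p^2\le\theta$ is small, this yields $s'$. For $|\xi|\le c_1L$ it follows that
$$
|\Lambda_{Z_i}''(s+\ii\xi)-\Lambda_{X_i}''(s'+\ii\xi)|\le|\delta_i''(s+\ii\xi)|+\frac{C(s'-s)}{L^3}\le\frac{C(s+|\xi|)}{L^2p^2}.
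$$
Both $\tilde S$ and $\tilde T$ have mean zero. So summing over $i$ and integrating twice in $\xi$ gives the first bound in (\ref{low}). The second follows from $|\Lambda_{Z_i}'''|\le C/L^3$.

\textbf{Step 6.} With all integrals taken over $[-\Omega,\Omega]$,
\begin{equation}\label{fourier}
\int\big(|\varphi_S|+|\varphi_T|\big)\le\frac C\sigma,\qquad
\int\frac{|\varphi_T-\varphi_S|}{|s+\ii\xi|}\le\frac C{\Omega\sigma},\qquad
\int\big|\varphi_T-e^{-\sigma_T^2\xi^2/2}\big|\le\frac{C(\theta^2+n^{-1/2})}\sigma.
\end{equation}

\textbf{Proof of Step 6.} Let $\varphi$ be $\varphi_S$ or $\varphi_T$, and let $\varphi_1,\ldots,\varphi_n$ be the characteristic functions of the corresponding tilted summands $W_1,\ldots,W_n$. With $W_j'$ an independent copy of $W_j$, define $\rho\ge0$ by
$$
\rho(\xi)^2=\sum_j\big(1-|\varphi_j(\xi)|^2\big)=2\sum_j\E\sin^2\big(\xi(W_j-W_j')/2\big).
$$
Then $|\varphi|\le e^{-\rho^2/2}$. The function $\rho$ is even, and it is subadditive by Minkowski's inequality. Put $R=p\sqrt{nL}$, so that $\Omega\le\theta R$. By (\ref{nonlattice}),
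\begin{equation}\label{rho}
\rho(\xi)\ge c_2\min\{\sigma|\xi|,\ \sqrt n,\ R/|\xi|\}\qquad(0<|\xi|\le2\Omega).
\end{equation}
Also $|\varphi|\le|\varphi_1\varphi_2|e^{1-\rho^2/2}$. So by (\ref{L2}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{exp}
\int_E|\varphi|\le Ce^{-cn}/\sigma\qquad\text{for any }E\subset[-\Omega,\Omega]\text{ on which }\rho\ge c_1c_2\sqrt n.
\end{equation}
We check (\ref{fourier}) separately on three parts of $[-\Omega,\Omega]$.

\emph{Low frequencies: $|\xi|\le c_1L$.} Here $|\varphi|\le e^{-c\sigma^2\xi^2}$. Use (\ref{low}) and the inequality $|e^z-e^w|\le|z-w|\max\{|e^z|,|e^w|\}$. The three integrals are at most $C/\sigma$, $C/(p^2\sigma)$ and $C/(\sqrt n\,\sigma)$, as required.

\emph{Middle frequencies: $c_1L<|\xi|\le p\sqrt L$.} Here (\ref{exp}) applies. Also, the integral of $e^{-\sigma_T^2\xi^2/2}$ over all $|\xi|>c_1L$ is at most $Ce^{-cn}/\sigma$. This handles the first and third integrals.

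For the second integral, (\ref{quad}) with $k=1$ and (\ref{scale}) give $|\E_se^{\ii\xi Z_j}-\E_se^{\ii\xi X_j}|\le C|\xi|/p$. The derivative of $\E_ue^{\ii\xi X_j}$ in $u\in[s,s']$ is a covariance of modulus at most $C/L$. Since $(s'-s)/L\le CL/p^2\le C|\xi|/p$, we obtain
$$
|\E_se^{\ii\xi Z_j}-\E_{s'}e^{\ii\xi X_j}|\le C|\xi|/p.
$$
Replace the factors one at a time. Then $|\varphi_T-\varphi_S|/|\xi|$ is at most $C/p$ times a sum of $n$ products, each consis ting of $n-1$ factors $|\varphi_j|$ of either kind. By (\ref{nonlattice}) each factor is at most $e^{-c}$. Keep two factors in each product and use (\ref{L2}). The second integral is then at most $Ce^{-cn}/(p\sigma)\le C/(\Omega\sigma)$.

\emph{High frequencies: $p\sqrt L<|\xi|\le\Omega$.} For $0<r\le r_0:=c_2\sqrt n/3$ let
$$
E_r=\{\xi\in(p\sqrt L,\Omega]:\ \rho(\xi)\le r\}.
$$
On this range $\sigma\xi\ge\sqrt n$, so (\ref{rho}) shows that every point of $E_r$ is at least $c_2R/r$. By subadditivity and (\ref{rho}), two points of $E_r$ differ either by at most $2r/(c_2\sigma)$ or by at least $c_2R/(2r)$. If $E_r$ is nonempty, then $(0,\Omega]$ is covered by at most $C\Omega r/R$ half-open intervals of length $c_2R/(2r)$. Each of them meets $E_r$ in a set of measure at most $Cr/\sigma$. Therefore
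$$
\int_{E_r}\frac{d\xi}\xi\le C\,\frac{\Omega r}R\cdot\frac r\sigma\cdot\frac rR\le\frac{C\theta^2r^3}{\Omega\sigma}.
$$
Writing $e^{-\rho^2/2}=\int_\rho^\infty re^{-r^2/2}dr$, we deduce $\int_{E_{r_0}}|\varphi|/\xi\le C\theta^2/(\Omega\sigma)$. Where $\rho>r_0$, use (\ref{exp}) and $1/|\xi|\le1/p\le\sqrt n/\Omega$. Altogether,
$$
\int_{p\sqrt L<|\xi|\le\Omega}\frac{|\varphi|}{|\xi|}\le\frac{C(\theta^2+e^{-cn})}{\Omega\sigma}.
$$
Since $|\xi|\le\Omega$, this gives all three bounds on the last part.

\textbf{Step 7.} Inequality (\ref{goal}) holds if $0<s\le\Omega$.

\textbf{Proof of Step 7.} Let $\mathcal N$ be centered normal with variance $\sigma_T^2$. Let $V$ and $V'$ be any two of $\tilde S$, $\tilde T$ and $\mathcal N$. By (\ref{esseen}) and (\ref{fourier}), $Q(V)$ and $Q(V')$ are at most $C/(\Omega\sigma)$.

Let $N$ be an independent variable with density proportional to $(\sin(y/4)/y)^4$. It is integrable, and its characteristic function vanishes outside $[-1,1]$. Adding $N/\Omega$ to $V$ changes each probability $\PP(V\ge t)$ by at most $(1+\E|N|)Q(V)$. Let $g$ be integrable and right-continuous, with total variation $2$. Then Fourier inversion for the smoothed variables gives
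\begin{equation}\label{smooth}
|\E g(V)-\E g(V')|\le\frac C{\Omega\sigma}+\int_{-\Omega}^\Omega|\hat g|\,|\varphi_V-\varphi_{V'}|.
\end{equation}

First take $f(y)=e^{-sy}1_{\{y\ge0\}}$, for which $|\hat f(\xi)|=1/|s+\ii\xi|$. By (\ref{fourier}) and (\ref{smooth}),
$$
\E f(\tilde S)\le\E f(\tilde T)+C/(\Omega\sigma).
$$
Next take $g=1_{[-a,0)}$, for which $|\hat g|\le a$. If $n\ge4A^2$, then $a\le\sigma$, and so $\E g(\mathcal N)\ge ca/\sigma$. Hence
$$
\PP(-a\le\tilde T<0)\ge\frac{A\,(c-C\theta^2-Cn^{-1/2})-C}{\Omega\sigma}.
$$
For $\theta$ small and $A$ and $n_0$ large, we conclude that $\E f(\tilde S)\le\E f(\tilde T)+\PP(-a\le\tilde T<0)$.

The tilt $s'$ minimizes $\Lambda_S(u)-ux$, so $\Lambda_S(s')-s'x\le\Lambda_T(s)-sx$. Using also $s'\ge s$, we get
\begin{align*}
\PP(S\ge x)&=e^{\Lambda_S(s')-s'x}\,\E\big[e^{-s'\tilde S};\,\tilde S\ge0\big]\le e^{\Lambda_T(s)-sx}\,\E f(\tilde S)\\
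&\le e^{\Lambda_T(s)-sx}\,\E\big[e^{-s\tilde T};\,\tilde T\ge-a\big]=\PP(T\ge x-a).
\end{align*}
Steps 2, 4 and 7 together prove part (i).
\end{proof}

For part (ii) we use two classical inequalities with absolute constants (see Ditzian and Totik, 1987, Chapters 7 and 8). The $L^1$ Markov--Bernstein inequality states that $\int_0^1\Delta|P'|\le C\int_0^1|P|$ for polynomials of degree at most $p$. Jackson's theorem states that for $p\ge3$, every $g\in C^3[0,1]$ is uniformly within $C\|g'''\|_\infty/p^3$ of such a polynomial. Step 1 below is the usual duality argument for positive quadrature rules; compare Wilson (1970) and Mhaskar et al.\ (2001).

\begin{proof}[Proof of Theorem \ref{thm:regular}(ii)]

\textbf{Step 1.} There is a $C_3\ge1$ such that for $0<\tau\le1/2$ and $h=\tau\varepsilon/C_3$, some admissible sum $S$ satisfies $\PP(S\notin h\mathbb Z)\le C\tau^2$.

\textbf{Proof of Step 1.} Let $F_0=\{y\in[0,1]:\Delta(y)\le\tau\varepsilon\}$ and $F=F_0\cup(h\mathbb Z\cap[0,1])$. Each component $I$ of $[0,1]\setminus F$ has its left endpoint in $F$, and $|I|\le h\le\Delta/C_3$ on $I$. Let $P$ have degree at most $p$ and be nonnegative on $F$. For large $C_3$, its negative part satisfies
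$$
\int_0^1P_-\le\sum_I|I|\int_I|P'|\le\frac1{C_3}\int_0^1\Delta|P'|\le\frac1{K^2+1}\int_0^1|P|.
$$
Hence $\E P(Y_i)\ge K^{-1}\int P_+-K\int P_-\ge0$. By the separation theorem, $(\mu_i^1,\ldots,\mu_i^p)$ lies in the convex hull of the compact set $\{(y,\ldots,y^p):y\in F\}$. So there is an admissible $X_i$ with values in $F$.

If $F_0$ is nonempty, then $p^{-2}\le\tau\varepsilon$, which implies $p^{-2}\le4\tau^2/n$. Moreover $y(1-y)\le\tau^2/n$ on $F_0$. So (\ref{mass}) gives $\PP(X_i\in F_0)\le C\tau^2/n$. A union bound proves Step 1.

\textbf{Step 2.} Let $a\ge0$, and suppose that (\ref{main}) holds for all admissible sums and all $x\ge\mu$. If $p$ is large enough, then $a\ge c\varepsilon$.

\textbf{Proof of Step 2.} Let $S'=\sum_iY_i$, with the $Y_i$ independent. The centered variable $(S'-\mu)/\sqrt n$ has variance at least $c$ and fourth moment at most $C$. By the H\"older and Paley--Zygmund inequalities, there is a $c_3\in(0,1)$ with
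$$
\PP(S'\ge\mu+3c_3\sqrt n)\ge c_3.
$$
Since $\varepsilon\le1$, we may assume $a\le c_3$. We take $\tau\le c_3$, so that $h\le c_3$.

Choose a smooth $\psi$ with $0\le\psi'\le1$ and $\|\psi'''\|_\infty\le C/n$, such that $\psi=0$ on $(-\infty,\mu]$ and $\psi'=1$ on $[\mu+c_3\sqrt n,\infty)$. Replacing the summands one at a time and using Jackson's theorem, we get $|\E\psi(S_n^*)-\E\psi(V)|\le C/p^3$ for every admissible sum $V$. By (\ref{main}),
$$
\int\psi'(x)\,\big|\PP(S_n^*\ge x)-\PP(V\ge x+a)\big|\,dx=\E\psi(S_n^*)-\E\psi(V-a)\le a+C/p^3.
$$
Apply this to $S'$ and to the sum $S$ of Step 1. With $x_0=\mu+2c_3\sqrt n$, it gives
$$
\int_{x_0}^\infty\big|\PP(S'\ge x)-\PP(S\ge x)\big|\,dx\le2a+C/p^3.
$$
Let $g(x)$ be the distance from $x$ to $h\mathbb Z\cup(-\infty,x_0]$. It is $1$-Lipschitz and vanishes for $x\le x_0$. So
$$
\E g(S')-\E g(S)\le2a+C/p^3.
$$
By Step 1, $\E g(S)\le C\tau^2h$. Since $Y_1$ has density at most $K$, the sum $S'$ lies within $\eta h$ of $h\mathbb Z$ with probability at most $6K\eta$. Taking $\eta=c_3/(12K)$ shows that $\E g(S')\ge c_3\eta h/2$. We now fix $\tau$ small, depending only on $K$, and obtain $2a\ge c\varepsilon-C/p^3$. As $\varepsilon\ge p^{-2}$, Step 2 follows.

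Part (ii) holds with any positive $c_K$ smaller than the constant in Step 2.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alfers, D. and H. Dinges (1984): ``A normal approximation for beta and gamma tail probabilities,'' \emph{Z. Wahrsch. Verw. Gebiete}, 65, 399--420.

Bahadur, R. R. and R. Ranga Rao (1960): ``On deviations of the sample mean,'' \emph{Ann. Math. Statist.}, 31, 1015--1027.

Batzaya, G., G. Bayarmagnai, and T. Tegshjargal (2026): ``On Bennett-Hoeffding inequalities with higher moments,'' arXiv:2612.46280.

Bennett, G. (1962): ``Probability inequalities for the sum of independent random variables,'' \emph{J. Amer. Statist. Assoc.}, 57, 33--45.

Bentkus, V. (2004): ``On Hoeffding's inequalities,'' \emph{Ann. Probab.}, 32, 1650--1673.

Bentkus, V. and T. Ju\v{s}kevi\v{c}ius (2008): ``Bounds for tail probabilities of martingales using skewness and kurtosis,'' \emph{Lith. Math. J.}, 48; arXiv:1111.6358.

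Cohen, A., Y. Rabinovich, A. Schuster, and H. Shachnai (1999): ``Optimal bounds on tail probabilities: a study of an approach,'' in \emph{Advances in Randomized Parallel Computing}, Kluwer.

Ditzian, Z. and V. Totik (1987): \emph{Moduli of Smoothness}, Springer.

Fan, X., I. Grama, and Q. Liu (2012): ``Sharp large deviation probabilities for sums of independent bounded random variables,'' arXiv:1206.2501.

Freud, G. (1971): \emph{Orthogonal Polynomials}, Pergamon.

Hal\'asz, G. (1977): ``Estimates for the concentration function of combinatorial number theory and probability,'' \emph{Period. Math. Hungar.}, 8, 197--211.

van Heerwaarden, A. E., R. Kaas, and M. J. Goovaerts (1989): ``Properties of the Esscher premium calculation principle,'' \emph{Insurance Math. Econom.}, 8, 261--267.

Hoeffding, W. (1963): ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, 58, 13--30.

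Karlin, S. and W. J. Studden (1966): \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience.

Light, B. (2020): ``Concentration inequalities using higher moments information,'' arXiv:2006.05130.

Mhaskar, H. N., F. J. Narcowich, and J. D. Ward (2001): ``Spherical Marcinkiewicz--Zygmund inequalities and positive quadrature,'' \emph{Math. Comp.}, 70, 1113--1130.

Pandit, C. and S. Meyn (2006): ``Worst-case large-deviation asymptotics with application to queueing and information theory,'' \emph{Stochastic Process. Appl.}, 116, 724--756.

Petrov, V. V. (1975): \emph{Sums of Independent Random Variables}, Springer.

Pinelis, I. (2014): ``On the Bennett--Hoeffding inequality,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 50, 15--27.

Talagrand, M. (1995): ``The missing factor in Hoeffding's inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 31, 689--702.

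Wilson, M. W. (1970): ``Necessary and sufficient conditions for equidistant quadrature formula,'' \emph{SIAM J. Numer. Anal.}, 7, 134--141.

Zubkov, A. M. and A. A. Serov (2013): ``A complete proof of universal inequalities for the distribution function of the binomial law,'' \emph{Theory Probab. Appl.}, 57, 539--544; arXiv:1207.3838.

\endgroup
\end{document}
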